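# Exact Proof-Size Exponents for Self-Join-Free Quantified Conjunctive Constraints in Unordered Deductive Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decker's method of integrity checking stores a proof of each constraint as a tree with sets of substitutions, and leaves open how far these sets can be reduced. We answer this question for every fixed constraint built from atoms, ∧, ∀ and ∃ in which no relation symbol is repeated. The constraint may be expressed by any stratified function-free program without a built-in order. On databases with $n$ constants, the best worst-case size of a standard proof tree is $\Theta(n^\tau)$, where $\tau$ is the nesting depth of universal quantifiers in a normal form. If subproofs may be shared, the best size is $\Theta(n^\rho)$, where $\rho$ is a maximum number of disjoint paths in a graph on the variables. A projection suggested by Decker attains this bound. Both lower bounds are unconditional and allow recursion, auxiliary predicates of any arity and any choice of witnesses.

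# 1 Introduction

A knowledge base that changes over time must be checked repeatedly against its integrity constraints. [Decker, 1994] proposes to keep a proof of each constraint and to repair it after an update. The proof is stored as a *proof tree*, an AND-OR tree whose nodes carry sets of substitutions. Section 9.5 of that thesis points out that these sets may become too large to store. It suggests projecting the substitutions at each change of polarity, or storing only differences between sets.

We determine how much can be gained. Analysing one program does not suffice, since another program for the same constraint might use recursion or auxiliary predicates to obtain much smaller proofs. We therefore optimise over all *formulations*, that is, all stratified function-free programs without a built-in order that define the constraint.

The lower bounds are proved for *certificates*. A certificate records only the ground atoms that a proof establishes as true, and the analysis of failing goals is free. Standard proof trees, their projections, SLDNF proofs under any safe computation rule, and bottom-up evaluations all yield certificates.

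**Theorem 1.1** *Let $\varphi$ be a fixed self-join-free sentence built from atoms, $\wedge$, $\forall$ and $\exists$. Let $\rho\le\tau$ be the integers of Definition 2.2.2.*

1. *There is a nonrecursive formulation in which every database with $n$ constants that satisfies $\varphi$ has a standard proof tree of size $O(n^\tau)$, a projected proof tree of size $O(n^\rho)$, and an SLDNF proof of size $O(n^\rho)$.*
2. *There are databases with $\Theta(n)$ constants, satisfying $\varphi$, on which every standard proof tree in every fixed formulation has size $\Omega(n^\tau)$.*
3. *There are databases with $\Theta(n)$ constants, satisfying $\varphi$, on which every certificate in every fixed formulation contains $\Omega(n^\rho)$ distinct ground atoms.*

For this class, projection thus lowers the optimal exponent from $\tau$ to $\rho$, and no change of formulation or computation rule lowers it further. The gain is unbounded: $\rho=2$ occurs with every $\tau\ge2$.

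## 1.1 Outline

- Section 2 defines the two exponents and the proof representations.
- Section 3 discusses earlier work, and Section 4 gives examples.
- Section 5 proves the upper bounds.
- Section 6 embeds simple hard sentences into an arbitrary constraint of the class.
- Sections 7 and 8 construct the hard databases and prove the lower bounds.
- Section 9 states what remains open.

# 2 Foundations

## 2.1 Constraints and programs

A *database* $D$ is a finite set of function-free facts. It has a nonempty unary relation $dom$ containing all its constants.

A *constraint* is a sentence built with $\wedge,\forall,\exists$ from atoms whose arguments are variables. Quantifiers range over $dom$, and the atoms use neither $dom$ nor equality. The constraint is *self-join-free* if no relation symbol occurs twice.

**Definition 2.1.1 (Formulation)** A *formulation* of $\varphi$ is a finite stratified function-free program $\Pi$ such that, for every $D$, the atom $ic$ is true in the perfect model of $\Pi\cup D$ exactly when $D\models\varphi$. Database predicates do not occur in rule heads. The program may use constants and equality, which we treat as a database relation, but no other built-ins.

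Constants hidden in $O$ and $\Omega$ may depend on $\varphi$ and $\Pi$.

## 2.2 Normal forms

**Definition 2.2.1 (Normal formula)** A *normal* formula is one of the following:

- an atom;
- a *universal formula* $\forall z\,\theta$, with $\theta$ normal and $z$ free in $\theta$;
- a *block* $\exists Y(\theta_1\wedge\dots\wedge\theta_p)$, where each $\theta_i$ is an atom or a universal formula, and the sets $free(\theta_i)\cap Y$ are nonempty, cover $Y$ and form a connected hypergraph.

Every constraint is equivalent to a conjunction of normal sentences. Working outwards, apply $\forall z$ separately to each conjunct containing $z$. For $\exists y$, merge the conjuncts containing $y$ into one block, absorbing those that are already blocks. No atom is duplicated. Finally, rename variables so that each is bound once.

From now on $\varphi$ is a single normal sentence. For a conjunction, the exponents are the maxima over its members. The upper bounds then add up, and for the lower bounds the relations of the other members are made full.

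Induction on Definition 2.2.1 gives the following fact.

**(Conn)** If the set $I$ of existentially bound variables of a normal formula is nonempty, then every atom of the formula contains a variable of $I$, and the atoms connect $I$.

**Definition 2.2.2 (Exponents)** The *dependency graph* has the variables of $\varphi$ as vertices. It has an arc $(u,v)$, $u\ne v$, if $v$ is bound by a block and both $u$ and $v$ are free in one conjunct of that block.

For a normal subformula $\theta$, let $flow(\theta)$ be the maximum number of vertex-disjoint directed paths from universal variables to $free(\theta)$. Paths of length zero are allowed. Put
$$\rho=\max_\theta flow(\theta),$$
and let $\tau$ be the maximum number of nested universal quantifiers in $\varphi$.

Both numbers are computable in polynomial time. A path to $free(\theta)$ uses only variables whose scope contains $\theta$. Hence $\rho\le\tau$.

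## 2.3 Proof trees and certificates

We recall Definitions 6.2.8–6.2.12 of [Decker, 1994]. A proof tree is a finite part of the AND-OR tree of $ic$. Its OR nodes are atoms and its AND nodes are rule bodies. A node is positive or negative according to the parity of the number of negations above it. Nodes receive substitutions and return extensions of them.

- A positive OR node gives each incoming substitution to one rule. There it is extended through all body literals.
- A negative OR node gives every incoming substitution to every rule and collects the results.
- A negative AND node passes its substitutions through some of its literals. A positive literal extends them so as to cover all answers. A literal $\neg A$ may delete substitutions, which are handed to a positive node for $A$.
- The top node of each negative region returns the empty set.

In a *standard* proof tree the leaves are database atoms, negated literals are ground when called, and the outgoing substitutions of an OR node ground its atom. The substitutions in any one set or tuple are then pairwise non-unifiable [Decker, 1994, Lemma 6.2.4]. The *size* of the tree is the total number of stored substitutions.

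In a *projected* proof tree, substitutions crossing a negation are restricted to the variables of the negated atom, and duplicates are removed. An *SLDNF proof* is a refutation together with its subsidiary refutations and failed trees, one for each ground call [Decker, 1994, Definition 7.1.1].

**Definition 2.3.1 (Argument)** An *argument* for a ground atom $B$ is a finite tree. It is either the fact $B$, or a ground rule instance with head $B$ together with arguments for its positive body atoms. Its negative literals are its *assumptions*. An atom $A$ *blocks* the argument if $\neg A$ is an assumption.

**Definition 2.3.2 (Certificate)** A *certificate* is a finite rooted acyclic graph whose nodes are labelled with facts or ground rule instances. The *atom* of a node is that fact or the head of that instance. The root has atom $ic$. At a node labelled with a rule instance:

- **(C1)** each positive body atom is the atom of a child;
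- **(C2)** for each body literal $\neg B$, every argument for $B$ is blocked by the atom of some child.

For example, the facts and derived atoms of a bottom-up evaluation form a certificate.

**Lemma 2.3.1** *An SLDNF proof or projected proof tree of size $S$ yields a certificate with at most $S$ nodes. A standard proof tree of size $S$ yields such a certificate that is a tree.*

**Proof** In an SLDNF proof, ground each refutation and make a node for every clause instance used in it. For a selected literal $\neg B$, add as children the top nodes of the refutations invoked at the leaves of the failed tree for $B$. By lifting, every argument for $B$ can be followed along a branch of that tree. The branch can end only at a refuted assumption, which gives (C2). Stratification excludes cycles.

In a proof tree, make a node for each incoming substitution of a positive OR node. Label it with the fact or rule instance that proves it. The positive body literals give the children for (C1). If $\neg B$ is called with substitution $\sigma$, add as children all calls to positive nodes made from the negative region of $B$ by extensions of $\sigma$.

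Suppose an argument for $B\sigma$ is blocked by none of these children. Follow it through the region. Each rule it uses at a visited node is present, each fact it uses at a leaf is covered, and the substitution agreeing with it is never deleted. The top node then returns a nonempty set, a contradiction. This proves (C2).

Without projection, a substitution extends at most one of the pairwise non-unifiable substitutions entering its region. Every node other than the root therefore has exactly one parent. ∎

# 3 Existing Approaches

## 3.1 Rewriting and width

The usual way to make a sentence cheaper is to reduce its *width*, the largest number of free variables of a subformula. [Chen and Dalmau, 2016] treat quantified conjunctive formulas, and [Chen and Mengel, 2024] minimise width under standard rewriting rules. Our normal form uses the same rules. [Chen et al., 2026] study width minimisation for the self-join-free class considered here.

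Width measures evaluation, in which witnesses must be searched for. A proof only has to name them. A Boolean conjunctive query, for instance, has $\rho=0$ whatever its width.

## 3.2 Lower bounds

The closest unconditional result we know is that of [Leinders and Van den Bussche, 2007]. They show that every relational algebra expression for division or certain set joins needs intermediate results of quadratic size.

Under the Nondeterministic Strong Exponential Time Hypothesis (NSETH), [Carmosino et al., 2016] identify the prefix $\forall^k\exists$ as hard to verify. Bounds for symmetric circuits [Anderson and Dawar, 2017] and for provenance circuits [Fan et al., 2025] concern a whole circuit. One proof may use a small, asymmetric part of that circuit.

## 3.3 Discussion

Theorem 1.1 gives tight unconditional exponents of every degree. It permits recursion and negation, and it counts only the best proof. We know of no earlier result of this kind.

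Several ingredients have precedents.

- [Riis and Gadouleau, 2010] bound the number of values of a set of terms by a minimum cut, and attain the bound asymptotically by routing with headers. Sections 5 and 6 use related ideas. In our setting, however, the prover chooses both the Skolem functions and the program.
- Certificates resemble the dispute trees of [Dung et al., 2006].
- Game trees as hard structures go back to [Chandra and Harel, 1982] and [Kolaitis, 1991].
- Bounding recursion by extension axioms follows [Blass et al., 1985].
- The tree lower bound is in the style of the Prover–Delayer games of [Pudlák and Impagliazzo, 2000].

# 4 The Approach – Examples

**Example 4.1** Suppose any $k$ employees must have access to a common file:
$$\forall x_1\dots\forall x_k\,\exists y\,\big(R_1(x_1,y)\wedge\dots\wedge R_k(x_k,y)\big).$$
Here $\rho=\tau=k$. The database has $O(n^2)$ facts, yet every formulation must prove $\Omega(n^k)$ atoms in the worst case.

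The reason is the following. Compare a random database with one in which a single $k$-tuple has no common file. A proof for the first database must go wrong in the second. We follow the error down through the proof, choosing at random which employees represent the bad tuple. The error can be exposed only at an atom containing all $k$ representatives. The proof must therefore cover a constant fraction of all $k$-sets.

**Example 4.2** Suppose a system must answer $m\ge2$ successive requests, each answer depending on the previous one:
$$\forall x_1\exists y_1\Big(R_1(x_1,y_1)\wedge\forall x_2\exists y_2\big(R_2(y_1,x_2,y_2)\wedge\cdots\big)\Big).$$
Here $\tau=m$. Every path from a universal variable to a variable of $R_i$, $i\ge2$, meets $\{y_{i-1},x_i\}$, and $\rho=2$. Thus there are SLDNF proofs of size $O(n^2)$, while standard proof trees need size $\Omega(n^m)$ in every formulation.

Now replace $y_i$ by a tuple of $\ell_i$ variables. The flows at the atoms satisfy $f_1=1$ and $f_i=1+\min(\ell_{i-1},f_{i-1})$. Lengths $\ell,1,\ell,1,\dots$ with $\ell\ge2$ and $m\ge4$ give $\rho=3$, although both $\tau$ and the arities are unbounded.

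# 5 Construction of Small Proofs

Let $D\models\varphi$ have $n$ constants. Order the constants and the variables of each block arbitrarily. These orders serve only to select a proof, and the program does not use them.

A *play* assigns arbitrary values to the universal variables. To each block it assigns the lexicographically least witness for the values of the block's free variables. Every subformula is true in every play.

**Lemma 5.1** *The plays induce at most $n^{flow(\theta)}$ assignments to $free(\theta)$.*

**Proof** By Menger's theorem, some set $S$ of $flow(\theta)$ variables meets all paths from universal variables to $free(\theta)$. Let $Z$ be the set of variables from which a path avoiding $S$ leads to $free(\theta)$. Then $Z$ contains no universal variable, every arc into $Z$ starts in $Z\cup S$, and $free(\theta)\subseteq Z\cup S$. It suffices to show that two plays $\beta,\beta'$ agreeing on $S$ agree on $Z$.

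Otherwise choose an outermost block, with variables $Y$, such that they differ on $Z\cap Y$. Say $\beta$ is lexicographically smaller there. In $\beta'$, replace the values on $Z\cap Y$ by those of $\beta$.

A conjunct of the block with a free variable in $Z\cap Y$ has all its free variables in $Z\cup S$. It therefore now has the same arguments as under $\beta$. Every other conjunct is unchanged. We have obtained a smaller witness than that of $\beta'$, a contradiction. ∎

**Proof of Theorem 1.1(1)** For an atom $\theta$ let $p_\theta=\theta$. For other $\theta$, let $p_\theta$ and $q_\theta$ be new atoms with arguments $free(\theta)$. Take the rule $ic\leftarrow p_\varphi$ and the rules
$$
\begin{array}{ll}
p_\theta\leftarrow\neg q_\theta,\qquad q_\theta\leftarrow dom(z)\wedge\neg p_{\theta'} & \text{for }\theta=\forall z\,\theta',\\[2pt]
p_\theta\leftarrow\bigwedge_{y\in Y}dom(y)\wedge\bigwedge_i p_{\theta_i} & \text{for }\theta=\exists Y\bigwedge_i\theta_i .
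\end{array}
$$
This is the usual translation, and its AND-OR tree has constant size. Evaluate it from left to right, using least witnesses. This gives a standard proof tree in which each substitution is the restriction of a play to the variables in scope. Such a restriction is determined by at most $\tau$ universal variables, so the size is $O(n^\tau)$.

After projection, the substitutions at a node are restrictions of plays to some $free(\theta)$, possibly extended by the least witness of the block $\theta$. By Lemma 5.1 there are at most $n^\rho$ of them.

The corresponding SLDNF proof has $O(n^\rho)$ refutations of constant length. For $\theta=\forall z\,\theta'$, the failed trees of $q_\theta$ have in total one leaf per induced assignment to $free(\theta')$. Its size is therefore also $O(n^\rho)$. ∎

# 6 Embedding Sentences into Constraints

From now on $\varphi$ is self-join-free. We may assume $\tau\ge1$, which implies $\rho\ge1$.

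## 6.1 Decorations

We first show that a database can impose an arbitrary relation on each arc. The difficulty is that several arcs may be realised by the same subformula, whose variables can carry only one value each. We let a universal variable select the arc to be tested.

**Definition 6.1.1 (Decoration)** A *decoration* $C$ over a nonempty finite set $V$ assigns a binary relation $C_e$ to each arc $e$, and a relation $C_\alpha$ on the variables of $\alpha$ to each atom $\alpha$. The sentence $\varphi[C]$ is obtained by replacing each $\alpha$ by $C_\alpha$ and, for each arc $e=(u,v)$, adding the conjunct $C_e(u,v)$ to the block binding $v$.

**Lemma 6.1.1** *There is a finite set $T$ of tags, depending only on $\varphi$, such that every decoration gives a database on $V\times T$ that satisfies $\varphi$ exactly when $\varphi[C]$ holds over $V$. For fixed tags, each of its relations is either empty or a fixed conjunction of equalities and relations of $C$ on the first components.*

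**Proof** For each arc $e=(u,v)$, fix a conjunct $\psi_e$ of the block of $v$ in which $u$ and $v$ are free. If $\psi_e$ has no existential quantifier, it contains a single atom $\alpha$, and we conjoin $C_e$ to $C_\alpha$.

Call the other arcs *long*. For a long arc $e$, let $z_e$ be the outermost universal variable of $\psi_e$, and let $I_e$ be the set of variables bound existentially in $\psi_e$. Order the long arcs so that $e$ precedes $e'$ whenever $\psi_e$ properly contains $\psi_{e'}$. A tag has one bit for each long arc. We call the first component of a constant its *value*.

Since $\varphi$ is self-join-free, we can define the relation of each atom $\alpha$ separately. It requires the following.

1. For each long $e$ with $\alpha$ inside $\psi_e$, the variables of $\alpha$ in $I_e\cup\{z_e\}$ have the same $e$-bit. If this bit is 1, we call $e$ *active* at $\alpha$.
2. If no arc is active, the values satisfy $C_\alpha$.
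3. Otherwise let $e=(u,v)$ be the first active arc. The variables of $\alpha$ in $I_e$ have a common value $w$. If $u$ occurs in $\alpha$, its value is $w$. If $v$ occurs in $\alpha$, its value $w'$ satisfies $C_e(w,w')$.

Suppose the database satisfies $\varphi$, and fix Skolem functions. Give the universal variables arbitrary values and zero tags. By (Conn) no arc is active, so every $C_\alpha$ holds.

Now take a long arc $e=(u,v)$ and change only the $e$-bit of $z_e$. This does not change $u$ or $v$. By (Conn), $e$ is the only active arc at every atom of $\psi_e$, and all variables of $I_e$ have the same value. Condition 3 gives $C_e(u,v)$. The values chosen under zero tags therefore satisfy $\varphi[C]$.

Conversely, fix Skolem functions for $\varphi[C]$, and call the values they prescribe *intended*. For $y\in I_e$, copy the $e$-bit from $z_e$. Set all other bits of $y$ to zero. If all bits of $y$ are zero, give $y$ its intended value. Otherwise let $e=(u,v)$ be the first arc whose bit is 1, and give $y$ the intended value of $u$.

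Conditions 1 and 2 hold by construction. Suppose $e=(u,v)$ is the first active arc at $\alpha$. All variables of $\alpha$ in $I_e$ then carry the intended value of $u$. If $u$ or $v$ lies in some $I_{e'}$, then $\psi_{e'}$ properly contains $\psi_e$, so $e'$ is inactive. Hence $u$ and $v$ carry their intended values, and condition 3 holds. ∎

## 6.2 Stars and chains

Relations of a decoration that we do not mention are full.

**Lemma 6.2.1 (Star)** *Let $k=\rho$. For any binary relations $H_1,\dots,H_k$, some decoration makes $\varphi[C]$ equivalent to $\forall x_1\dots\forall x_k\exists y\bigwedge_jH_j(x_j,y)$.*

**Proof** Choose $\theta$ with $flow(\theta)=k$. It is not a universal formula, since removing its leading quantifier would increase the flow. Take disjoint paths from universal variables $x_j$ to variables $u_j\in free(\theta)$, and put equality on their arcs.

If $\theta$ is a block binding $Y$, put equality on all arcs inside $Y$, and put $H_j$ on one arc from $u_j$ into $Y$. If $\theta$ is an atom, let $C_\theta$ be $\exists y\bigwedge_jH_j(u_j,y)$. ∎

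**Lemma 6.2.2 (Chain)** *There are positive integers $k_1,\dots,k_m$ with sum $\tau$ such that, for any binary relations $E_1,\dots,E_m,P$, some decoration makes $\varphi[C]$ equivalent to*
$$\chi=\forall\bar x_1\exists y_1\cdots\forall\bar x_m\exists y_m\Big(\bigwedge_i\bigwedge_{x\in\bar x_i}E_i(x,y_i)\wedge\bigwedge_{i>1}P(y_{i-1},y_i)\Big),\qquad|\bar x_i|=k_i .$$

**Proof** Take a branch of $\varphi$ with $\tau$ universal quantifiers, and divide them into maximal consecutive runs $\bar x_1,\dots,\bar x_m$. Run $i$ is followed by a block binding some set $Y_i$, except that the last run may be followed by an atom. The formula following run $i$ has all of $\bar x_i$ free, and for $i>1$ also a variable of $Y_{i-1}$.

Put equality on the arcs inside $Y_i$. Put $E_i$ on one arc from each $x\in\bar x_i$ into $Y_i$, and $P$ on one arc from $Y_{i-1}$ into $Y_i$. If the last run is followed by an atom, decorate that atom with
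$$L(y,\bar x_m)=\exists y'\Big(P(y,y')\wedge\bigwedge_{x\in\bar x_m}E_m(x,y')\Big),$$
where $y\in Y_{m-1}$ occurs in the atom. For $m=1$, omit $y$ and $P$. ∎

With $H_j=E_1$ for all $j$, Lemma 6.2.1 gives $\chi$ with $m=1$ and $k_1=\rho$. In both cases the decoration uses only equality, the $E_i$, $P$ and $L$.

# 7 Game Structures

## 7.1 Construction

Fix $k_1,\dots,k_m\ge1$ and put $b=\lfloor n^{1/m}\rfloor$.

**Definition 7.1.1 (Game structure)** A *game structure* consists of positions and points.

- The *positions* form a rooted tree of depth $m$, and each is *winning* or *losing*. A position of depth $i<m$ has $b$ winning children. If $i+1<m$, it also has $b$ losing children.
- There are $n$ *plain points*. In addition, each losing position of depth $i$ owns a *trap*, a list of $k_{i+1}$ points of its own.
- Edges join positions to points, subject to one rule.

**(∗)** No winning child of a losing position is adjacent to the whole trap of that position.

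The structure has $\Theta(n)$ elements. A set of elements is *closed* if it contains the root, the parents of its other positions, and the owners of its trap points. We need two properties, for a parameter $s$.

**(E1)** For any $j\le s$ positions, each adjacency pattern to them is realised by at least $n/2^{j+1}$ plain points.

**(E2)** Let $X$ be closed, $|X|\le s$, and let $y\in X$ be a position of depth less than $m$. For each status that occurs among its children, $y$ has a child of that status outside $X$ with arbitrarily prescribed adjacencies. The prescription covers all pairs among $X$, the child and its trap that are not contained in $X$. Only prescriptions that violate (∗) are excluded.

**Lemma 7.1.1** *For fixed $s$ and large $n$, there are game structures satisfying (E1) and (E2), with either status of the root.*

**Proof** Choose the neighbourhoods of the positions independently and uniformly, subject to (∗). Chernoff's inequality bounds the failure probability of one instance of (E1) by $e^{-\Omega(n)}$.

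In (E2) there are at least $b-s$ candidate children. Since $X$ is closed, it contains neither their children nor their traps. The candidates therefore succeed independently, each with probability at least a positive constant. One instance fails with probability $e^{-\Omega(b)}$. There are only polynomially many instances. ∎

For each large $n$, fix a structure $G$ with winning root and a structure $G'$ with losing root, both satisfying (E1) and (E2) for some $s(n)\to\infty$. This choice does not depend on any program.

Let $P(y,y')$ mean that $y'$ is a child of $y$. Let $E_i(x,y)$ mean that $y$ is a position of depth $i$ and that $x$ is either a position or a point adjacent to $y$.

Then $\chi$ is true in $G$, because (E2) always supplies a winning child. It is false in $G'$. Starting at the root, the universal player lists the trap of the current position. By (∗) the answer must be a losing child, and at depth $m$ there is none.

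By (E2) and (∗), the following holds in both structures, with $y$ the root if $m=1$.

**(L)** $L(y,\bar x)$ holds exactly when $y$ has depth $m-1$ and is not a losing position whose trap is listed by $\bar x$ in some order.

Let $D$ and $D'$ be the databases obtained from $G$ and $G'$ in Section 6. Then $D\models\varphi$ and $D'\not\models\varphi$. We use disjoint sets of constants for different $n$, so for large $n$ they avoid the constants of any given program.

Fix a formulation $\Pi$. Let $r\ge1$ bound the number of constants in a fact or ground rule instance. A map between elements acts on constants by keeping the tag, and it fixes the constants of $\Pi$.

**Lemma 7.1.2 (Short arguments)** *There is a constant $c$ such that, for large $n$, every atom true in $\Pi\cup D'$ has an argument with true assumptions and at most $c$ constants.*

**Proof** Call a closed set *full* if it contains the traps of all its losing positions. Consider isomorphisms between full subsets of $G'$ that preserve all the data of Definition 7.1.1. By (L) and Lemma 6.1.1, they preserve facts. By (E1) and (E2), an isomorphism of bounded size extends to any $r$ further elements, which are added parents first and together with their traps.

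Call two ground atoms equivalent if such an isomorphism between the least full sets containing their elements maps one atom to the other. These sets have bounded size. The number of equivalence classes is therefore at most a constant $c_0$, independent of $n$ and $s$.

Compute the perfect model in rounds, stratum by stratum. By induction, the set of atoms obtained after each round is a union of classes. Indeed, an isomorphism defined on the head of a rule instance extends to the whole instance, and it maps body atoms to equivalent atoms. Thus at most $c_0$ rounds produce new atoms. Every true atom has an argument of height at most $c_0+1$ with true assumptions. ∎

Now fix $s$ as a sufficiently large constant in terms of $r$, $c$ and $\varphi$. All maps below have at most $s$ elements.

## 7.2 Matches

**Definition 7.2.1 (Match)** A *match* is an injective partial map $\pi$ from $G'$ to $G$ with closed domain such that:

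1. it maps the root to the root, positions to positions and points to points, and it preserves parents, adjacency and non-adjacency;
2. if $\pi(y)$ is losing, then $y$ is losing and its whole trap is mapped onto the trap of $\pi(y)$;
3. all other points in its domain are mapped to plain points.

A *lie* is a losing position that is mapped to a winning one. The root is always a lie. The *slack* of a lie of depth $i$ is
$$(\text{number of its unmatched trap points})+k_{i+2}+\dots+k_m .$$
The slack $sl(\pi)$ is the least slack of a lie.

The range of a match is closed. Its slack is zero exactly when some lie of depth $m-1$ has its whole trap matched.

To *restrict* $\pi$ to a set $X$, keep the least closed set containing $X$, together with the traps required by condition 2. Restriction never decreases the slack.

**Lemma 7.2.1** *A match maps facts of $D'$ to facts of $D$. If its slack is positive, its inverse also maps facts to facts.*

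**Proof** Equality, $P$ and the $E_i$ are preserved in both directions. By (L) and condition 2, $L$ is preserved forwards. It can fail to be preserved backwards only at a lie of depth $m-1$ whose whole trap is matched. Apply the last sentence of Lemma 6.1.1. ∎

**Lemma 7.2.2 (Back)** *A match of positive slack can be extended so that its range contains any given element of $G$. The slack is unchanged, and no further trap point of a lie is matched.*

**Proof** A plain point is matched with a new plain point by (E1). A trap point is added together with its owner. Positions are added parents first. So let $v$ be an unmatched child of $\pi(y)$, where $y$ has depth $i$.

If $v$ is losing, use (E2) to match $v$ and its trap with a losing child of $y$ and its trap. If $v$ is winning, use (E2) to match it with a winning child of $y$.

The latter is impossible only if $y$ is losing, its whole trap is matched, and $v$ is adjacent to the whole image. In that case $y$ is a lie, by (∗) in $G$. Its slack $k_{i+2}+\dots+k_m$ is positive, so $i+1<m$ and $y$ has losing children. Match $v$ with one that has the required adjacencies, leaving its trap unmatched. The new lie has the same slack as $y$. ∎

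**Lemma 7.2.3 (Forth)** *A match can be extended to any given element of $G'$ without creating a lie. If the element is an unmatched plain point or an unmatched trap point of a lie, its image can be chosen among at least $n/2^{s+2}$ plain points.*

**Proof** The statement about points follows from (E1). Other trap points are added with their owners, and positions are again added parents first.

By (E2), a losing child of $y$ and its trap can be mapped to a losing child of $\pi(y)$ and its trap. A winning child can be mapped to a winning child. This prescription obeys (∗): if $\pi(y)$ has a trap, it is the image of the trap of $y$, and (∗) holds in $G'$. ∎

# 8 Lower Bounds

## 8.1 Descent through a certificate

Fix a certificate for $\Pi\cup D$. A *state* is a pair $(N,\pi)$ of a node and a match with two properties:

- the atom of $N$ is $\pi(A')$ for an atom $A'$ that is false in $\Pi\cup D'$;
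- $\pi$ equals its restriction to the elements of $A'$.

The *initial state* consists of the root of the certificate and the match defined only on the root of $G'$. Its slack is $k_1+\dots+k_m$.

Let $X(\pi)$ be the image of the matched part of the trap of the root of $G'$. Put $\kappa=c\,2^{s+2}$.

**Lemma 8.1.1** *Let $(N,\pi)$ be a state of positive slack. There are a random state $(N^*,\pi^*)$, with $N^*$ a child of $N$, and a random set $W$ of elements of the atom of $N^*$, such that:*

1. *$sl(\pi^*)\ge sl(\pi)-|W|$;*
2. *$X(\pi^*)\subseteq X(\pi)\cup W$;*
3. *$\Pr[Z\subseteq W]\le(\kappa/n)^{|Z|}$ for every set $Z$.*

**Proof** By Lemma 7.2.1, $N$ is not labelled with a fact. Let $g$ be its rule instance. Use Lemma 7.2.2 to extend $\pi$ to a match $\pi_1$ whose range covers $g$. The instance $\pi_1^{-1}(g)$ has a false head in $\Pi\cup D'$, and hence a false body literal.

If that literal is a positive atom, take the child given by (C1). Let $\pi^*$ be the restriction of $\pi_1$ to that atom, and put $W=\emptyset$.

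Otherwise the literal is $\neg B'$ with $B'$ true. Take an argument for $B'$ as in Lemma 7.1.2. Use Lemma 7.2.3 to extend $\pi_1$ to a match $\pi_2$ defined on this argument. Choose the images of new plain points and of new trap points of lies uniformly at random among the available plain points.

By Lemma 7.2.1, the image is an argument for $\pi_1(B')$ over $D$. By (C2), some child $N^*$ has atom $\pi_2(A')$, where $\neg A'$ is an assumption of the original argument. Thus $A'$ is false in $\Pi\cup D'$. Let $\pi^*$ be the restriction of $\pi_2$ to $A'$. Let $W$ consist of the randomly chosen points that occur in $\pi_2(A')$.

Every lie of $\pi^*$ is a lie of $\pi_1$. A trap point of a lie survives the restriction only if it occurs in $A'$. It was then either matched by $\pi_1$, or its image lies in $W$. This proves 1 and 2.

There are at most $c$ random choices. Given the earlier ones, each hits a specified point with probability at most $2^{s+2}/n$. This proves 3. ∎

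## 8.2 Proof trees

**Proof of Theorem 1.1(2)** Use Lemma 6.2.2, so that the initial slack is $\tau$. By Lemma 2.3.1, it suffices to consider a certificate that is a tree. Write $|N|$ for the size of the subtree at $N$. Put $\lambda=n/(r\kappa)$, which is at least 1 for large $n$. We show by induction from the leaves that
$$|N|\ge\lambda^{sl(\pi)}\qquad\text{for every state }(N,\pi).$$

This is trivial for slack zero. Otherwise apply Lemma 8.1.1. For each child $M$ that occurs as $N^*$, let $j_M$ be the least value of $|W|$ with which it occurs.

Whenever $N^*=M$, the set $W$ contains $j_M$ of the at most $r$ elements of the atom of $M$. Hence
$$\Pr[N^*=M]\le\binom r{j_M}(\kappa/n)^{j_M}\le\lambda^{-j_M}.$$
The induction hypothesis gives
$$|M|\ge\lambda^{sl(\pi)-j_M}\ge\lambda^{sl(\pi)}\Pr[N^*=M].$$
The subtrees of the children are disjoint, so summing over $M$ proves the claim. The initial state gives size at least $\lambda^\tau$. ∎

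## 8.3 Arbitrary certificates

**Proof of Theorem 1.1(3)** Use Lemma 6.2.1, so that $m=1$ and $k=k_1=\rho$. The root is then the only possible lie, and $sl(\pi)=k-|X(\pi)|$.

Call a $k$-set of elements of $G$ *covered* if all its members occur in the atom of one node. Put $\varepsilon=1/(2\cdot4^k\kappa)$. Call a set $X$ with $|X|\le k$ *heavy* if it lies in at least $(\varepsilon n)^{k-|X|}$ covered sets. If $X$ is not heavy, double counting shows that at most $\binom kj(\varepsilon n)^j$ sets $Z$ of size $j$, disjoint from $X$, make $X\cup Z$ heavy.

Call a state *light* if no subset of $X(\pi)$ is heavy. A light state has positive slack, since otherwise $X(\pi)$ would be covered and hence heavy.

Apply Lemma 8.1.1 to a light state. If the new state is not light, then some $X\cup Z$ is heavy, where $X\subseteq X(\pi)$ and $\emptyset\ne Z\subseteq W\setminus X$. This has probability at most
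$$2^k\sum_{j=1}^k\binom kj(\varepsilon n)^j(\kappa/n)^j\le4^k\varepsilon\kappa=\tfrac12 .$$
Every light state therefore leads to a light state at a child. The certificate is finite and acyclic, so no light state exists.

In particular the initial state is not light, which means that $\emptyset$ is heavy. Thus at least $(\varepsilon n)^k$ sets are covered. One atom covers at most $r^k$ of them, so the certificate has at least $(\varepsilon n/r)^k$ distinct atoms. ∎

## 8.4 Other proof systems

Outside our class of programs, the same exponent holds conditionally. NSETH [Carmosino et al., 2016] states that for every $\delta>0$ there is a $w$ such that unsatisfiability of $w$-CNFs with $t$ variables cannot be verified nondeterministically in time $O(2^{(1-\delta)t})$.

**Corollary 8.4.1** *Assume NSETH, and let $\varphi$ be a self-join-free constraint with $\rho\ge1$. For no $\varepsilon>0$ can a nondeterministic algorithm with random access to the facts verify $D\models\varphi$ in time $O(n^{\rho-\varepsilon})$.*

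**Proof** As in [Williams, 2005], divide the variables of a $w$-CNF into $\rho$ nearly equal groups. Let $V$ consist of the clauses and the assignments to single groups. Let $H_j(x,y)$ mean that $y$ is a clause and that $x$ is not an assignment to group $j$ satisfying a literal of $y$.

The CNF is unsatisfiable exactly when $\forall\bar x\exists y\bigwedge_jH_j(x_j,y)$ holds. Lemmas 6.1.1 and 6.2.1 give a database with $O(2^{t/\rho})$ constants, each of whose facts can be tested in time polynomial in $t$. The assumed algorithm would verify unsatisfiability in time $2^{(1-\varepsilon/\rho)t}\,t^{O(1)}$, for every $w$. ∎

# 9 Summary and Outlook

## 9.1 Substitution sets

For self-join-free quantified conjunctive constraints, the optimal exponent over all formulations is $\tau$ for standard proof trees and $\rho$ for certificates. Projection at changes of polarity attains $\rho$ when combined with the normal form and least witnesses. When $\rho<\tau$, no rewriting of the program can replace it. Storing differences between sets avoids repetitions, but it does not reduce the number of distinct atoms that must be proved.

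## 9.2 Open questions

The upper bounds also hold with self-joins. The lower bounds need not, because repeated relation symbols can make parts of a constraint redundant.

Constraints with disjunction or negation are not covered. Denial constraints such as triangle-freeness need a different measure, since their cost lies in the failing goals that certificates leave uncounted.

The unconditional bounds do not apply to programs with an order or function symbols, or to implicit encodings of substitution sets. For these, Corollary 8.4.1 bounds only the verification time. Finally, we measure size by the number of constants, and the exact exponent in terms of the number of facts remains open.

# References

[Anderson and Dawar, 2017] M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems* 60.

[Blass et al., 1985] A. Blass, Y. Gurevich, D. Kozen. A zero-one law for logic with a fixed-point operator. *Information and Control* 67.

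[Carmosino et al., 2016] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, S. Schneider. Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. *ITCS*.

[Chandra and Harel, 1982] A. Chandra, D. Harel. Structure and complexity of relational queries. *Journal of Computer and System Sciences* 25.

[Chen and Dalmau, 2016] H. Chen, V. Dalmau. Decomposing quantified conjunctive (or disjunctive) formulas. *SIAM Journal on Computing* 45.

[Chen and Mengel, 2024] H. Chen, S. Mengel. Optimally rewriting formulas and database queries: a confluence of term rewriting, structural decomposition, and complexity. arXiv:2411.10229.

[Chen et al., 2026] H. Chen, F. Mogavero, S. M. Thompson. Tight width minimisation of self-join-free quantified conjunctive queries. arXiv:2611.20845.

[Decker, 1994] S. Decker. *Überprüfung von Integritätsbedingungen in Deduktiven Datenbanken.* Diplomarbeit, Universität Kaiserslautern. arXiv:2304.09944.

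[Dung et al., 2006] P. M. Dung, R. Kowalski, F. Toni. Dialectic proof procedures for assumption-based, admissible argumentation. *Artificial Intelligence* 170.

[Fan et al., 2025] A. Z. Fan, P. Koutris, S. Roy. Circuits and formulas for Datalog over semirings. arXiv:2504.08914.

[Kolaitis, 1991] P. Kolaitis. The expressive power of stratified logic programs. *Information and Computation* 90.

[Leinders and Van den Bussche, 2007] D. Leinders, J. Van den Bussche. On the complexity of division and set joins in the relational algebra. *Journal of Computer and System Sciences* 73.

[Pudlák and Impagliazzo, 2000] P. Pudlák, R. Impagliazzo. A lower bound for DLL algorithms for k-SAT. *SODA*.

[Riis and Gadouleau, 2010] S. Riis, M. Gadouleau. Max-flow min-cut theorems for multi-user communication networks. arXiv:1012.5224.

[Williams, 2005] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.
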